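\documentclass[letterpaper,preprint]{revtex4}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title{Size-Independent Decay of Perturbations in Inhibitory Neural
Networks on Expander Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In inhibitory networks of spiking neurons, perturbations that keep the
order of events are known to decay, but the proven rate vanishes as the
number $N$ of neurons grows. We prove a rate independent of $N$ on
sufficiently good expander graphs, including typical random regular
graphs of large fixed degree. Neurons, couplings and delays may vary
within fixed bounds, and the trajectory may be any generic one on which
all neurons keep receiving inhibition. We verify the last condition for
all trajectories in two classes of networks. If the delays jitter
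independently, then at fixed degree such a trajectory attracts, with high
probability, all perturbations up to a size of order $1/(N\log N)$.
Finally, we treat identical integrate-and-fire neurons with a short common
delay and $K$ random inputs in the balanced scaling. Along generic
trajectories with bounded spike counts and mean square potentials, the
leading $N-1$ nontrivial Lyapunov exponents equal minus the inverse
membrane time constant, up to $O(K^{-1/2}\log K)$.
\end{abstract}

\maketitle

A system with many degrees of freedom can behave irregularly without being
unstable. A prime example is the balanced state of sparse neural networks
\cite{Vreeswijk,Brunel} with inhibitory pulse coupling. Following work on
globally coupled and weakly diluted networks \cite{Jin,Zillmer}, Jahnke,
Memmesheimer and Timme \cite{JMT08} showed that each spike reception
averages earlier perturbations. They concluded that perturbations decay
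exponentially in every strongly connected network, provided that all
neurons are active and the order of events is kept. The rate guaranteed by
their estimate is exponentially small in the number $N$ of neurons, and
the measured decay is much faster \cite{JMT09}. For irregular trajectories,
their argument that the order is kept assumes Poisson statistics of the
events \cite{JMT08,JMT09}. Later theorems on periodic orbits and limit
cycles \cite{MT10,CG13} do not address uniformity in $N$. Simulations by
Monteforte and Wolf \cite{MW12} suggest much more: the Lyapunov spectrum
does not depend on $N$, and all nontrivial exponents approach minus the
inverse membrane time constant as the number $K$ of inputs grows. They also
found that trajectories attract ``flux tubes'' whose radius shrinks only
algebraically with $N$. To our knowledge these findings have so far rested
on numerics and on random matrix, mean field or statistical approximations
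\cite{MW12,PTW,Manz}.

In this Letter we prove statements of all three kinds for sufficiently good
expander graphs, a class that contains the usual random networks of large
degree. (I) Order-preserving perturbations decay at a rate independent of
$N$ if every neuron keeps receiving inhibition. Some neurons may be silent.
(II) This input condition holds on every trajectory if the coupling is weak.
It also holds at any fixed coupling strength for identical
integrate-and-fire neurons with nearly equal delays on random graphs with
$K\gg\sqrt N\log N$. (III) For randomly jittering delays we obtain an
explicit radius within which the order is kept forever, with no assumption
of Poisson statistics. (IV) For balanced trajectories of identical
integrate-and-fire neurons with a short common delay, we bound the decay
rate from both sides and obtain the limiting value observed in
\cite{MW12}.

We use the model of \cite{JMT08}. A spike $b$ is sent by neuron $j(b)$ at
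time $t_b$, and the potentials obey
\begin{equation}
\frac{dV_i}{dt}=f_i(V_i)-\sum_b J_{ij(b)}\,
\delta\big(t-t_b-\tau_{ij(b)}\big),\qquad J_{ij}\ge0 .
\label{model}
\end{equation}
The functions $f_i$ are smooth, positive and decreasing on $(-\infty,1]$.
When $V_i$ reaches the threshold $1$, neuron $i$ sends a spike and $V_i$
is set to $0$. An \emph{event at} $i$ is a sending by $i$ or an arrival at
$i$. A trajectory is \emph{generic} if no two events at the same neuron
coincide.

For $v\in\mathbb R^N$ write $\bar v=N^{-1}\sum_iv_i$ and
$\|v\|^2=N^{-1}\sum_iv_i^2$. Let $\Pi$ be the matrix with all entries
$1/N$. The connectivity is described by a matrix $P\ge0$ with row sums one,
and its expansion by a number $\sigma\in(0,1/2]$ such that, in operator
norm,
\begin{equation}
\|P-\Pi\|\le\sigma .\qquad\text{We put}\quad
\sigma_*=\sigma\log(1/\sigma).
\label{sigma}
\end{equation}
With probability tending to one as $N\to\infty$, we have
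$\sigma=O(K^{-1/2})$ and $P_{ij}\le2/K$ for random regular networks of
fixed degree $K$, and for networks with independent connections and mean
degree $K\ge10\log N$ \cite{Graphs}.

For (I)--(III) we fix an arbitrarily large $\Lambda\ge1$ and assume
\begin{equation}
f_i(0),\ f_i(1),\ -f_i'(V),\ \tau_{ij}\in[\Lambda^{-1},\Lambda],\quad
\Lambda^{-1}P_{ij}\le J_{ij}\le\Lambda P_{ij},\quad V_i(0)\ge-\Lambda
\label{class}
\end{equation}
for all $i,j$ and $V\le1$. Within these bounds the delays may even change
from spike to spike. Throughout, $C$ and the constants in $O(\cdot)$ depend
on $\Lambda$ only and may change from line to line. Two spikes of neuron
$j$ are at least $1/f_j(0)\ge1/\Lambda$ apart, and we require the same of
spikes in transit at $t=0$. Each neuron therefore receives a total
inhibition of at most $C$ per unit time. Since $f_i(V)\ge|V|/\Lambda$ for
$V\le0$, it follows that $V_i(t)\ge-C$ for all $t\ge0$.

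We first recall the averaging rule of \cite{JMT08}, keeping track of its
constants. Let $U_i'=f_i(U_i)$ with $U_i(0)=0$, and let
$\phi_i=U_i^{-1}(V_i)$ be the phase \cite{MS90}, with threshold
$\phi_{\Theta,i}=U_i^{-1}(1)$. The quantity $\psi_i=t-\phi_i$ is constant
between events at $i$. The neuron fires at time $\psi_i+\phi_{\Theta,i}$
unless a spike arrives first, and firing increases $\psi_i$ by
$\phi_{\Theta,i}$. An arrival from $j$ at time $s$ replaces $\psi_i$ by
$s-H(s-\psi_i)$, where $H(\phi)=U_i^{-1}(U_i(\phi)-J_{ij})$.

Compare a generic trajectory with a perturbed one, marked by a tilde, in
which corresponding transmissions have the same delays. The perturbation is
\emph{order-preserving} if every neuron undergoes the same events in the
same order. The \emph{shifts} are $\Delta_b=\tilde t_b-t_b$ and
$\Delta_i=\tilde\psi_i-\psi_i$, the latter taken after corresponding events
and regarded as a function of the unperturbed time. Firing leaves $\Delta_i$
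unchanged and passes it on to the new spike. By the mean value theorem, the
arrival of a spike $b$ from $j$ acts as
\begin{equation}
\Delta_i\mapsto e^{-\theta}\Delta_i+(1-e^{-\theta})\Delta_b,\qquad
\theta=\int_{V-J_{ij}}^{V}\frac{-f_i'(v)}{f_i(v)}\,dv ,
\label{average}
\end{equation}
where $V$ lies between the two potentials just before the arrival.
Infinitesimal perturbations obey the same rule with the unperturbed
potential.

Let $D(t)$ be the length of the smallest interval containing all
$\Delta_i(t)$ and the shifts of all spikes in transit at time $t$. By
(\ref{average}) these intervals are nested. Hence $D(t)\to0$ means that the
trajectories converge to each other up to a translation in time. If
$D(0)\le1$, the two phases before an arrival differ by at most one, so
$V\ge-C$ in (\ref{average}) and
\begin{equation}
P_{ij}/C\le\theta\le CP_{ij}.
\label{theta}
\end{equation}

A neuron that receives nothing keeps its shift forever, so some input is
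needed. Given $T>0$ and $0<g\le1$, the \emph{input condition} requires
\begin{equation}
\sum_{b\text{ arriving at }i\text{ in }(s,s+T]}P_{ij(b)}\ \ge\ g
\label{input}
\end{equation}
for every $i$ and every interval $(s,s+T]$ in the time span considered. It
is weaker than the assumption of \cite{JMT08} that each neuron fires in
every interval of some length $T_0$, which implies (\ref{input}) with $g=1$
and $T=T_0+\Lambda$.

(I) \emph{Assume (\ref{class}). There are $\sigma_0,\lambda>0$, depending
only on $\Lambda,T,g$, such that the following holds if
$\sigma\le\sigma_0$. Along every generic trajectory that satisfies
(\ref{input}) on $[0,t]$, all infinitesimal perturbations, and all
order-preserving perturbations with $D(0)\le1$, obey}
\begin{equation}
D(t)\le D(0)\min\big\{1,\ 6\sqrt N\,e^{-\lambda t}\big\}.
\label{decay}
\end{equation}
In particular, if (\ref{input}) holds forever, all Lyapunov exponents other
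than that of time translation are at most $-\lambda$, whatever the size of
the network.

The weights in (\ref{average}) depend on the trajectory and need not share
an invariant distribution. Averaging with varying or biased weights can be
much slower than the graph suggests \cite{Averaging}, so (I) does not
follow from the spectral gap by the usual argument. Instead we track a
strong and a weak norm together, in the spirit of \cite{TwoNorms}. The
proof uses only (\ref{average}) and (\ref{theta}) about the perturbation.

The shifts \emph{of neuron} $j$ are $\Delta_j$ and the shifts of its spikes
in transit. Given an interval $[z_-,z_+]$ of width $d$, let $e^0_j\ge0$ be
the largest amount by which a shift of $j$ exceeds $z_+$ at time $t_0$. We
say that the interval \emph{confines} the shifts at $t_0$ if
$\|e^0\|\le\eps d$ and the same bound holds for the amounts below $z_-$. We
shall find $L>0$, $\eps\le1$ and $q\le1/2$ such that confinement with width
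$d$ at $t_0$ implies confinement with width $(1-q)d$ at $t_1=t_0+L$. At
time zero we may take $d=D(0)$, and confinement implies
$D\le(1+2\eps\sqrt N)d\le3\sqrt Nd$. Thus (\ref{decay}) will follow with
$\lambda=q/L$.

Take $L=3\Lambda+nT$, where $n\ge1$ is an integer with $e^{-ng/C}\le1/4$
for the constant in (\ref{theta}). Each neuron sends at most
$m=1+\Lambda(L+\Lambda)$ spikes in $[t_0-\Lambda,t_1]$. For
$s\in[t_0,t_1]$, iterating (\ref{average}) gives a convex combination
\begin{equation}
\Delta_i(s)=W_0\Delta_i(t_0)+\sum_bW_b\Delta_b,\qquad
a_-P_{ij(b)}\le W_b\le a_+P_{ij(b)},
\label{convex}
\end{equation}
over the spikes arriving at $i$ in $(t_0,s]$. The constants
$0<a_-\le1\le a_+$ depend only on $\Lambda$ and $m$. Indeed, the values
$\theta_b$ of these arrivals sum to at most $Cm$, so
$\theta_be^{-Cm}\le W_b\le\theta_b$. For $s\ge t_1-\Lambda$, the input
condition and the choice of $n$ give $W_0\le1/4$.

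The excess cannot grow too much within one step. Let $e^k_j$ be the largest
excess over $z_+$ of a shift of $j$ during
$[t_0,\min(t_0+k/\Lambda,t_1)]$, and let $e_j$ be the largest during
$[t_0,t_1]$. All delays are at least $1/\Lambda$, so (\ref{convex}) gives
$e^{k+1}\le e^0+a_+mPe^k$ entrywise. Since $\|P\|\le2$,
\begin{equation}
\|e\|\le C_1\eps d,\qquad C_1=(1+2a_+m)^{\lceil\Lambda L\rceil}.
\label{excess}
\end{equation}
The same holds below $z_-$. We now fix
\begin{equation}
q=\frac{a_-g}{16m},\qquad \eps=\frac{q}{2a_+mC_1},\qquad
\sigma_0=\min\Big\{\frac\eps4,\frac g{2m}\Big\}.
\end{equation}

Next we find many spikes that pull in the same direction. Let $\chi^0$ be
the indicator vector of the neurons that fire in $(t_0,t_0+\Lambda+T]$.
Condition (\ref{input}) with $s=t_0+\Lambda$ gives $m(P\chi^0)_i\ge g$ for
all $i$. Averaging over $i$ and using (\ref{sigma}), we get
$\overline{\chi^0}\ge g/m-\sigma\ge g/(2m)$. Select one such spike from
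each of these neurons. At least half of the selected shifts lie on one side
of $(z_-+z_+)/2$. Changing all signs if necessary, we may assume that they
are at most $z_+-d/2$. The indicator $\chi$ of their senders has
$\bar\chi\ge g/(4m)$, and these spikes reach all their targets by time
$t_1-\Lambda$.

For $s\in[t_1-\Lambda,t_1]$ we insert this into (\ref{convex}) and split
$P=\Pi+(P-\Pi)$:
\begin{align}
\Delta_i(s)-z_+&\le\tfrac14e^0_i+a_+m(Pe)_i-\tfrac12a_-d\,(P\chi)_i
\ \le\ \tfrac12qd-2qd+y_i,\\
y_i&=\tfrac14e^0_i+a_+m\,\big|((P-\Pi)e)_i\big|
+\tfrac12a_-d\,\big|((P-\Pi)\chi)_i\big| .
\end{align}
By (\ref{sigma}) and (\ref{excess}),
$\|y\|\le\eps d/4+\sigma d\le\eps(1-q)d$. The same calculation without the
$\chi$ term gives $z_--\Delta_i(s)\le qd/2+y_i'$, with the same bound on
$\|y'\|$. Every shift of $i$ at time $t_1$ equals $\Delta_i(s)$ for some
$s\in[t_1-\Lambda,t_1]$. Hence $[z_--qd/2,\ z_+-3qd/2]$ confines the shifts
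at $t_1$. Its width is $(1-q)d$, and (I) is proved.

To go further we must control the input of each neuron at times that depend
on the neuron. Consider any list of spikes $b=1,2,\dots$ with at most $m$
spikes from each neuron, and real numbers $v_b$. Put
$|v|^2=N^{-1}\sum_bv_b^2$. We claim that
\begin{equation}
\Big\|\max_k\Big|\sum_{b\le k}(P-\Pi)_{ij(b)}\,v_b\Big|\Big\|
\le 11\,\sigma_*\sqrt m\,|v| ,
\label{maximal}
\end{equation}
where the maximum is taken separately for each $i$. The proof is the dyadic
argument of Rademacher and Menshov \cite{RM}, stopped at a scale set by
$\sigma$ so that no factor $\log N$ appears.

For a set $\mathcal B$ of spikes, let $x^{\mathcal B}_j$ be the sum of
$v_b$ over the spikes of $j$ in $\mathcal B$, and let $|v|_{\mathcal B}$ be
the norm of $v$ restricted to $\mathcal B$. Then
$\|x^{\mathcal B}\|\le\sqrt m\,|v|_{\mathcal B}$. Put
$\ell=\lceil2\log_2(1/\sigma)\rceil$ and cut the list into $2^\ell$
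consecutive blocks of at most $\lceil mN2^{-\ell}\rceil$ spikes. An initial
segment consists of at most one dyadic union of blocks of each of the
$\ell+1$ sizes, followed by a proper initial part of one block. For each
size, bound the maximum over the unions by the root of the sum of squares.
By (\ref{sigma}) this contributes at most $\sigma\sqrt m\,|v|$.

For the last part, let $\mathcal B$ be a block without its final spike, so
that it has at most $\sigma^2mN$ elements. Form $x$ like $x^{\mathcal B}$
but from the absolute values $|v_b|$. Every initial part of $\mathcal B$
contributes at most $(P+\Pi)x$ entrywise, and by Cauchy--Schwarz
$\|(P+\Pi)x\|\le\sigma\|x\|+2\bar x\le3\sigma\sqrt m\,|v|_{\mathcal B}$.
Summing squares over the blocks, we obtain the total
$(\ell+4)\sigma\sqrt m\,|v|$, which implies (\ref{maximal}).

We can now remove the input condition in two classes of networks. For
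integrate-and-fire neurons we measure time in units of the membrane time
constant.

(II) \emph{Assume (\ref{class}). There are $T,g,c_0>0$, depending only on
$\Lambda$, such that every trajectory satisfies (\ref{input}) for all times
in each of the following cases:}
\begin{itemize}
\item[(a)] \emph{$\sum_jJ_{ij}f_j(0)\le f_i(1)-1/\Lambda$ for all $i$;}
\item[(b)] \emph{$f_i(V)=I-V$ and $J=GP$, all delays lie in an interval
$[\tau,\tau+c_0]$, and $\sigma_*^2N\max_{ij}P_{ij}\le c_0$.}
\end{itemize}
In these cases, if $\sigma\le\sigma_0$, the bound (\ref{decay}) holds along
\emph{every} generic trajectory. Since $\Lambda$ is arbitrary, case (b)
allows any fixed total inhibition $G$. For networks with independent
connections its last condition holds when $K\ge C\sqrt N\log N$. It thus
covers large networks of the kind simulated in \cite{JMT08}, with strong
inhibition and a fixed connection probability.

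In case (a), a neuron that stays silent for a time $l$ gains a potential of
at least $f_i(1)l-\sum_jJ_{ij}[1+f_j(0)(l+\Lambda)]\ge l/\Lambda-C$. As
$-C\le V_i\le1$, we have $l\le C$, and (\ref{input}) follows.

In case (b), let $R_j(t)\le C$ be the sum of $e^{-(t-t_b)}$ over the spikes
of $j$ with $0<t_b\le t$. Let the delays lie in $[\tau,\tau+c]$, with $c$
small. Integrating (\ref{model}) gives
\begin{gather}
I-V_i(t)=R_i(t)+S_i(t)+O(e^{-t}),\label{trace}\\
e^{-c}G\,(PR(t-\tau-c))_i\le S_i(t)\le e^{c}G\,(PR(t-\tau))_i ,
\label{sandwich}
\end{gather}
where $S_i$ is the exponentially filtered input from spikes sent after time
zero. Fix a window $[t_0,t_0+l]$ with $t_0\ge l$, where $l$ will be large
depending on $c$. Call $i$ \emph{typical} if
$G|(PR(t))_i-\bar R(t)|\le c$ throughout the window. Apply (\ref{sigma}) to
$R(t_0)$, and (\ref{maximal}) to the spikes of the window in temporal order
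with $v_b=e^{t_b-t_0}$. By Chebyshev's inequality, the fraction of atypical
neurons is at most $\beta=C_{c,l}\,\sigma_*^2$, where $C_{c,l}$ depends
only on $\Lambda,c,l$.

Suppose that a typical neuron $j$ is silent in the window. For large $l$,
both $R_j$ and the last term of (\ref{trace}) are then at most $c$ in
absolute value from time $t_0+l/3$ on. From $V_j\le1$, (\ref{trace}) and
(\ref{sandwich}) we obtain
\begin{equation}
G\bar R(t-\tau)\ge I-1-Cc\qquad\text{for }t\in[t_0+l/3,\ t_0+l].
\label{high}
\end{equation}
So in the second half of the window every typical neuron $i$ has
$S_i\ge I-1-Cc$. By (\ref{trace}) it can fire there only when
$R_i\le Cc$, and its spikes are at least $\log(1/(Cc))$ apart. Each spike
adds at most one to the integral of $R_i$. The time average of $G\bar R$
over $[t_0+l/2,\ t_0+l-\Lambda]$ is therefore at most
\begin{equation}
C\Big(\frac1{\log(1/(Cc))}+\frac1l+\beta\Big).
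\end{equation}
Since $I-1\ge1/\Lambda$, this contradicts (\ref{high}) if we choose first
$c$ small, then $l$ large, and then $c_0\le c$ small. Here we used
$\sigma_*^2\le c_0$, which holds because $N\max P_{ij}\ge1$. Hence every
typical neuron fires in the window. For small $c_0$, the atypical neurons
carry a weight of at most $\beta N\max P_{ij}\le1/2$ in each row of $P$.
This gives (\ref{input}) with $g=1/2$ and $T=2l+\Lambda$, and proves (II).

So far finite perturbations were assumed to preserve the order of events.
We now prove that they do, if the delays carry an arbitrarily small random
jitter. As before, both trajectories see the same realization of the
delays.

(III) \emph{Assume (\ref{class}), $\sigma\le\sigma_0$ and $N\ge2$, and let
each neuron have at most $K$ inputs. Fix an initial state without spikes in
transit. Let the delays of all individual transmissions be independent,
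with probability densities bounded by $1/w$. There is $c_1>0$, depending
only on $\Lambda,T,g$, such that for each $p\in(0,1)$ the following holds
with probability at least $1-p$. The trajectory is generic, and if it
satisfies (\ref{input}) for all times, then every perturbation of the
initial phases with}
\begin{equation}
D(0)\le r:=\frac{c_1\,p\,w}{K^2N\log N}
\label{radius}
\end{equation}
\emph{is order-preserving and obeys (\ref{decay}) for all times.}
In the two cases of (II) the input condition is automatic. At fixed $K$,
the radius agrees up to the logarithm with the size of order $1/N$ per
neuron measured in networks without jitter \cite{MW12}.

We compare perturbations with margins, as in \cite{Jin,JMT08,JMT09}. The
\emph{margin} of an arrival at neuron $i$ at time $s$ is the smaller of
$\phi_{\Theta,i}-\phi_i(s^-)$ and the time since the previous event at $i$,
if there is one. Put $F(s)=\min\{1,6\sqrt Ne^{-\lambda(s-2)}\}$. Since
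$w\le\Lambda$, we may assume $r\le1$. Suppose that every arrival has a
margin larger than $rF(s)$. In particular the trajectory is generic.

Construct a candidate for the perturbed trajectory by applying the updates
of $\psi_i$ in the unperturbed order. We check by induction that each event
is legitimate. For a sending this is automatic, since the phase is below
threshold after the previous event. For the arrival of $b$ at $i$ at time
$s$, the induction hypothesis makes (\ref{decay}) available before $s$. So
all shifts present between the times $\max(0,s-2)$ and $s$ differ by at
most $rF(s)$. The perturbed phase $\phi_i(s^-)+\Delta_b-\Delta_i$ is thus
below threshold. If the previous event at $i$ lies within one time unit of
$s$, the margin also keeps it before the arrival. If it lies earlier,
$D(0)\le1$ does so. Hence the candidate is the true perturbed trajectory.

It remains to bound the probability of a small margin. Fix the transmission
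of the $k$th spike of $j$ to $i$, and run the network with this one
transmission deleted. The modified run is independent of the deleted delay
and agrees with the true run before the arrival. In particular it
determines the sending time $t_b\ge(k-1)/\Lambda$, if the spike is sent at
all. In this run, neuron $i$ has at most $CK$ events in
$[t_b-1,t_b+\Lambda]$. Between two consecutive events, the arrival times
that would give a margin of at most $\mu\le1$ have measure at most $2\mu$.
Such a margin therefore has probability at most $CK\mu/w$. Summing over at
most $NK$ connections and over $k$, the probability of any violation is at
most
\begin{equation}
\frac{CNK^2r}{w}\sum_{k\ge1}F\Big(\frac{k-1}\Lambda\Big).
\end{equation}
The sum is at most $\log N$ times a constant depending on $\Lambda$ and
$\lambda$. This proves (III).

Finally we determine the value of the decay rate in the balanced state.
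There both drive and inhibition are large, so we drop (\ref{class}). We
take
\begin{equation}
f_i(V)=I-V,\quad J=GP,\quad \tau_{ij}=\tau\in[0,1/3],\quad
\rho:=\frac G{I-1}\in[\Lambda^{-1},\Lambda],
\label{lif}
\end{equation}
and put $\kappa=1/(I-1)=\rho/G$. From here on only $P\ge0$ and
(\ref{sigma}) are needed, so the row sums of $P$ may differ from one. For
$M\ge1$, call a trajectory \emph{$M$-balanced} if $\|1-V(s)\|^2\le M$ at
all times $s$ considered, and no neuron sends more than $M$ spikes in a unit
time interval, counting spikes initially in transit. For $M\ll G$ this
expresses that inhibition cancels the drive to leading order, since a free
neuron fires at a rate of about $I$ \cite{Example}.

Let $X_i=\kappa(I-V_i)\ge1$. Put $u=\Delta$ for infinitesimal and
$u=e^\Delta-1$ for finite perturbations, for neurons and spikes alike. Then
$Y_i=X_iu_i$ is the perturbation of $X_i$. We remove the translation in
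time by setting
\begin{equation}
z=\bar Y/\bar X,\qquad \xi=Y-zX,\qquad
\omega^2=\frac1N\sum_{b\text{ in transit}}(u_b-z)^2 .
\end{equation}
The spread of the values $u$ lies between $\|\xi\|/\|X\|$ and
$2\sqrt N(\|\xi\|+\omega)$, so exponential rates for these quantities are
also rates for $D$.

(IV) \emph{Assume (\ref{lif}). There are $\eta_0,C>0$, depending only on
$\Lambda$, with the following property. Let $t\ge6$, let a generic
trajectory be $M$-balanced on $[0,t+1]$, and let
$\eta:=M(\sigma_*+1/G)\le\eta_0$. Then every infinitesimal or
order-preserving perturbation satisfies}
\begin{equation}
\max\Big\{\|\xi(t)\|,\ \frac{\omega(t)}{C\sqrt M}\Big\}
\le e^{-(1-C\eta)t}\big(\|\xi(0)\|+\omega(0)\big),
\label{upper}
\end{equation}
\emph{and, if $\omega(0)=0$, also}
\begin{equation}
\|\xi(t)\|\ge e^{-(1+C\eta)t}\,\|\xi(0)\| .
\label{lower}
\end{equation}
Up to translation in time, the perturbations with $\omega(0)=0$ form a
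space of dimension $N-1$. So if the trajectory stays $M$-balanced, no
nontrivial Lyapunov exponent exceeds $-1+C\eta$, and $N-1$ of them lie
within $C\eta$ of $-1$. For $\tau=0$ these are all nontrivial exponents. In
the scaling $I,G\propto\sqrt K$ of \cite{MW12}, on the random networks
above, the error is of order $MK^{-1/2}\log K$, uniformly in $N$.

The proof starts from a linear equation. We have
$I-V_i=Ie^{\psi_i-t}$, so an arrival from $j$ at time $s$ adds
$J_{ij}e^s$ to $Ie^{\psi_i}$ in either trajectory. It follows that, for
both kinds of perturbation, $Y_i$ decays at rate one between events, jumps
by $\rho P_{ij(b)}u_b$ when $b$ arrives, and jumps by $\kappa u_b$ when $i$
sends $b$. In the last case $u_b=Y_i(t_b^-)$, because $X_i=1$ at threshold.
The choice $u\equiv1$, $Y=X$ obeys the same rules, and adding a constant to
$u$ changes neither $\xi$ nor $\omega$.

We estimate one step of length $h\in[6,12]$, with $\eta$ small. Take its
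start as time zero and subtract a constant so that $z(0)=0$. Write
$\xi=\xi(0)=Y(0)$, $\omega=\omega(0)$ and $\alpha=\sqrt M\|\xi\|$, and note
that $\bar\xi=0$. The norm $|\cdot|$ now refers to the spikes sent in
$(-\tau,h]$. For $0\le t\le h$,
\begin{gather}
e^tY_i(t)=\xi_i+A(t)+r_i(t),\qquad
A(t)=\frac\rho N\sum_{0<t_b+\tau\le t}e^{t_b+\tau}u_b,\label{Y}\\
r_i(t)=\rho\sum_{0<t_b+\tau\le t}(P-\Pi)_{ij(b)}e^{t_b+\tau}u_b
+\kappa\sum_{j(b)=i,\ 0<t_b\le t}e^{t_b}u_b .
\end{gather}
Let $r_i^*=\sup_t|r_i(t)|$. Applying (\ref{maximal}) to the first sum and
Cauchy--Schwarz to the second, we get
\begin{equation}
\sqrt M\,\|r^*\|\le C\eta\,|u| .
\label{r}
\end{equation}

Balance determines the density of spikes. Let $B(t)$ be the function $A(t)$
for $u\equiv1$. The same argument for $X$, on $[0,h+\tau]$, gives
$e^t\bar X(t)=\bar X(0)+B(t)+O(\eta)$, because at most $CMN$ spikes are
involved. Also $\|X-1\|\le\kappa\sqrt M=O(\eta)$. Hence
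\begin{equation}
1+B(t)=e^t+O(\eta).
\label{B}
\end{equation}
Give each spike the mass $\rho/N$. By (\ref{B}), the spikes sent in a
subinterval of $(-\tau,h]$ of length $l$ have mass at most
$e^l-1+O(\eta)$. So the total mass is at most $C$, and an interval of
length $\tau\le1/3$ has mass at most $0.4$.

The collective part of the perturbation is the running average
$Z=A/(1+B)$, with $Z(0)=0$. When $b$ arrives, $Z$ jumps from its current
value $Z^-$ by
\begin{equation}
\zeta_b=p_b\,(u_b-Z^-),\qquad 0<p_b\le(1+O(\eta))\,\rho/N .
\label{jump}
\end{equation}
Spikes that arrive simultaneously are added one at a time. We measure the
variation of $Z$ by
\begin{equation}
Q=\sum_{0<t_b+\tau\le h}e^{2(t_b+\tau)}|\zeta_b|\ \ge\ \sup_{[0,h]}|Z| .
\end{equation}
For $t_b>0$ write $u_b=Z(t_b^-)+s_b$, and put $s_b=0$ otherwise. By
(\ref{Y}) and (\ref{B}), $|s_b|\le|\xi_{j(b)}|+r^*_{j(b)}+C\eta Q$. With
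(\ref{r}) and the bound on the total mass, this yields
\begin{equation}
|s|\le C\big(\alpha+\eta|u|+\eta Q\big),\qquad |u|\le\omega+CQ+|s| .
\label{su}
\end{equation}

To bound $Q$, consider first the spikes initially in transit. They satisfy
$(\rho/N)\sum|u_b|\le\sqrt\rho\,\omega$ by Cauchy--Schwarz, so
$|Z|\le1.4\sqrt\rho\,\omega$ up to time $\tau$. As $e^{2\tau}<2$, they
contribute at most $4\sqrt\rho\,\omega$ to $Q$. For every other spike,
\begin{equation}
|u_b-Z^-|\le|s_b|+\sum_{b':\ t_b\le t_{b'}+\tau\le t_b+\tau}|\zeta_{b'}| .
\end{equation}
A given $b'$ occurs here only if $t_b\in[t_{b'},t_{b'}+\tau]$. Over these
$b$, the sum of $e^{2(t_b+\tau)}p_b$ is at most
$0.4\,e^{2/3}(1+O(\eta))\,e^{2(t_{b'}+\tau)}\le0.8\,e^{2(t_{b'}+\tau)}$.
Therefore $Q\le4\sqrt\rho\,\omega+0.8\,Q+C|s|$. Combining this with
(\ref{su}), we find for small $\eta$
\begin{equation}
|s|\le C(\alpha+\eta\omega),\quad
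Q\le20\sqrt\rho\,\omega+C(\alpha+\eta\omega),\quad
|u|\le C(\alpha+\omega).
\label{closed}
\end{equation}

We now evaluate the perturbation at time $h$. Averaging (\ref{Y}) over $i$
gives $z(h)=Z(h)+O(\eta(\alpha+\omega))$. A spike in transit at time $h$
has $|Z(t_b^-)-Z(h)|\le e^{-2(h-\tau)}Q\le2e^{-2h}Q$, and there are at most
$N/\rho$ such spikes. Using $40e^{-6}<1/8$, we obtain
\begin{equation}
\omega(h)\le40e^{-2h}\omega+C(\alpha+\eta\omega)
\le\tfrac14e^{-h}\omega+C_2\,\alpha
\label{omegastep}
\end{equation}
with a constant $C_2\ge1$. Since $\xi(h)$ has mean zero, applying
$\Id-\Pi$ to (\ref{Y}) removes $A$ and gives
$e^h\xi(h)-\xi=(\Id-\Pi)\big[r(h)-e^hz(h)(X(h)-1)\big]$. By (\ref{r}),
(\ref{closed}) and $\|X-1\|\le\kappa\sqrt M$,
\begin{equation}
\sqrt M\,\big\|e^h\xi(h)-\xi\big\|\le C\eta\,(\alpha+\omega).
\label{xistep}
\end{equation}

Put $C_3=4e^{12}C_2$ and $E=\max\{\alpha,\omega/C_3\}$. The last two
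inequalities imply
\begin{equation}
\omega(h)/C_3\le\tfrac12e^{-h}E,\qquad
|e^h\alpha(h)-\alpha|\le C\eta E .
\end{equation}
Thus $E(h)\le(1+C\eta)e^{-h}E$. If $E=\alpha$, then also
$\alpha(h)\ge(1-C\eta)e^{-h}\alpha\ge\omega(h)/C_3$, so again
$E(h)=\alpha(h)$. Every $t\ge6$ is a sum of at most $t/6$ steps with
lengths in $[6,12]$. Iterating the two estimates gives (\ref{upper}) and
(\ref{lower}), and (IV) is proved.

In summary, on sufficiently good expander graphs the stability found in
\cite{JMT08} holds at a rate that does not deteriorate with network size.
It needs only sustained input to each neuron, which we verified for all
trajectories under weak inhibition and, in sufficiently dense homogeneous
networks, under inhibition of any fixed strength. With jittering delays,
the attracted region has, with high probability, a radius that shrinks at
most algebraically with $N$. Along balanced trajectories of
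integrate-and-fire networks with a short common delay, the rate converges
to the inverse membrane time constant, as the simulations of \cite{MW12}
indicated.

More broadly, none of these estimates models the spike trains as a random
process. Expansion of the graph takes the place of statistical
independence, so the bounds apply however irregular the activity is.
Several questions remain open. We have not shown that typical initial states
of very sparse, strongly coupled networks satisfy the input condition or
stay balanced. We have not obtained a radius like (\ref{radius}) for fixed
delays, and our results do not bound the length of the irregular
transients.

\begin{thebibliography}{99}

\bibitem{Vreeswijk} C. van Vreeswijk and H. Sompolinsky, Science
\textbf{274}, 1724 (1996).

\bibitem{Brunel} N. Brunel and V. Hakim, Neural Comput. \textbf{11}, 1621
(1999).

\bibitem{Jin} D. Z. Jin, Phys. Rev. Lett. \textbf{89}, 208102 (2002).

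\bibitem{Zillmer} R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys.
Rev. E \textbf{74}, 036203 (2006).

\bibitem{JMT08} S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev.
Lett. \textbf{100}, 048102 (2008); arXiv:0705.3214.

\bibitem{JMT09} S. Jahnke, R.-M. Memmesheimer, and M. Timme, Front. Comput.
Neurosci. \textbf{3}, 13 (2009); arXiv:1308.3363.

\bibitem{MT10} R.-M. Memmesheimer and M. Timme, Discrete Contin. Dyn. Syst.
\textbf{28}, 1555 (2010).

\bibitem{CG13} E. Catsigeras and P. Guiraud, J. Math. Biol. \textbf{67},
609 (2013); E. Catsigeras, A. Rovella, and R. Budelli, arXiv:0805.2695.

\bibitem{MW12} M. Monteforte and F. Wolf, Phys. Rev. X \textbf{2}, 041007
(2012); arXiv:1102.5428.

\bibitem{PTW} M. Puelma Touzel and F. Wolf, arXiv:1703.05205.

\bibitem{Manz} P. Manz, S. Goedeke, and R.-M. Memmesheimer,
arXiv:1812.09218.

\bibitem{Graphs} Let $\mathcal A$ be the adjacency matrix. The following
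hold with probability tending to one. If $\mathcal A$ is uniform among the
$0$--$1$ matrices with all row and column sums equal to a fixed $K\ge3$,
its second singular value is at most $2\sqrt{K-1}+o(1)$ [G. Brito, I.
Dumitriu, and K. D. Harris, arXiv:1804.07808, Theorem 4]. So
$P=\mathcal A/K$ has $\|P-\Pi\|\le2/\sqrt K$. If connections are present
independently with probability $K/N$ and $K\ge10\log N$, then
$\|\mathcal A-\mathbb E\mathcal A\|=O(\sqrt K)$ [J. Lei and A. Rinaldo,
Ann. Statist. \textbf{43}, 215 (2015), Theorem 5.2, applied to the
bipartite graph defined by $\mathcal A$]. Thus
$\|\mathcal A/K-\Pi\|=O(K^{-1/2})$. All in-degrees $k_i$ exceed $K/2$ by
Chernoff's bound, so the same order holds for the row-normalized matrix,
for which
$P-\Pi=\mathrm{diag}(k_i)^{-1}(\mathcal A-K\Pi)(\Id-\Pi)$.

\bibitem{MS90} R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math.
\textbf{50}, 1645 (1990).

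\bibitem{Averaging} A. Olshevsky and J. N. Tsitsiklis, arXiv:1104.0454; S.
Olesker-Taylor, T. Sauerwald, and J. Sylvester, arXiv:2412.13109.

\bibitem{TwoNorms} A. Lasota and J. A. Yorke, Trans. Amer. Math. Soc.
\textbf{186}, 481 (1973); M. Hairer and J. C. Mattingly, in \emph{Seminar
on Stochastic Analysis, Random Fields and Applications VI} (Birkh\"auser,
Basel, 2011), p. 109.

\bibitem{RM} H. Rademacher, Math. Ann. \textbf{87}, 112 (1922); D.
Menchoff, Fund. Math. \textbf{4}, 82 (1923).

\bibitem{Example} Trajectories that stay balanced exist on arbitrarily
large sparse expanders. Let $\tau=0$ and $a=G/K<1$. Divide the neurons into
$K+1$ groups, and give each neuron one input of strength $a$ from each
other group. Define $h>0$ by $I-1=a/(e^h-1)+(1-a)/(e^{(K+1)h}-1)$. Then the
groups can fire in turn at intervals $h$, with $0\le V_i\le1$ and period
$(K+1)h\ge\log(1+\rho)$. This trajectory is $M$-balanced with
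$M=1+1/\log(1+\rho)$. Large random lifts of the complete graph on $K+1$
vertices have this structure, and with probability tending to one their
nontrivial eigenvalues have modulus at most $2\sqrt{K-1}+o(1)$ [C.
Bordenave, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{53}, 1393 (2020)].

\end{thebibliography}
\end{document}
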